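# Forbidden variables in minimal controllability problems for structural descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal controllability problem (MCP) for a solvable descriptor system with generic coefficients in which state variables, rather than equations, are forbidden. Neither a forbidden variable nor its first derivative may respond instantaneously to the input. The input matrix may be adapted to the coefficients. We obtain three results. First, if no forbidden variable depends on derivatives of a forcing term, feasibility is characterized by a matching condition and a path condition. This assumption holds for all systems of index at most one and also admits systems of higher index. Second, for any forbidden variables, a feasible problem needs no more inputs than the unconstrained one. Third, the two conditions can be checked in polynomial time, and within the Hopcroft–Karp matching bound if the index is at most one. Without the assumption, deciding feasibility is polynomial-time equivalent to symbolic determinant identity testing.

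## I. Introduction

Structural controllability [1] allows inputs for a large network to be selected from the nonzero pattern of its model. Networks with algebraic constraints or mass matrices are modeled by descriptor systems

$$F\dot x(t)=Ax(t)+Bu(t),\tag{1}$$

where $F,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $F$ is possibly singular. Two MCPs have been studied for such systems.

- MCP0 minimizes the number $m$ of input signals. It is solved by a maximum matching, both for $F=I_n$ [2] and for general $F$ [3].
- MCP1 minimizes the number of dedicated inputs. It is tractable for $F=I_n$ [4], [5] and for a special descriptor class [6], but NP-hard in general [3].

Some states cannot be actuated directly. Olshevsky [5] therefore introduced forbidden *variables* for $F=I_n$. Terasaki and Sato [7] pointed out that variables and equations can no longer be identified when $F\ne I_n$, and they treated MCP0 with forbidden *equations*. To our knowledge, the corresponding question for variables has not been considered. It is a different question for two reasons.

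- An input in a permitted equation can act instantly on other variables, through an algebraic constraint or through $F$. Forbidding the equations that contain a variable thus need not protect it.
- A variable can sometimes be protected only by distributing the input over several equations, so that the direct effects cancel.

In this paper, we ask when system (1) can be made controllable without acting directly on prescribed variables, and how many inputs are then needed. We assume that the system is solvable and that $F$ and $A$ are generic. The matrix $B$ may depend on their values. Our contributions are the following.

- We give a necessary and sufficient graph condition for feasibility, assuming that the forbidden variables do not depend on derivatives of a forcing term (Theorem 1). The index of the system is not restricted. The condition extends the feasibility criterion of [5], but ordinary reachability no longer suffices.
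- We show that, for arbitrary forbidden variables, every feasible instance has the same optimal value as the unconstrained problem of [3] (Theorem 2).
- We test the graph condition in $O(n|E|)$ time, where $|E|$ counts the nonzero entries of $F$ and $A$. For index at most one, the time is $O(|E|\sqrt n)$, as in [5], [7] (Theorem 3). If the assumption of Theorem 1 is dropped, feasibility is polynomial-time equivalent to symbolic determinant identity testing (Theorem 4).

The criterion uses a graph of differentiated equations, an idea due to Pantelides [8]. Matchings are known to give the ranks of triangular block Toeplitz expansions of generic pencils [9], [10]. Here we need expansions with deleted columns. The main difficulty, however, lies in the nonzero modes, because the eigenvectors and the admissible input directions depend on the same parameters.

Section II recalls the graph theory we use, and Section III states the problem. Section IV contains the results and their proofs, and Section V concludes.

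## II. Basic concepts of graph theory

The bipartite graph of a matrix has an equation node for each row, a variable node for each column, and an edge for each nonzero entry. We write $\nu(G)$ for the maximum size of a matching in $G$. A variable node is *free* if some maximum matching does not cover it.

Given a maximum matching, direct all edges from variables to equations, and make the matched edges traversable in both directions. The free nodes are the variable nodes reachable from uncovered variable nodes. If the matching is perfect, the strongly connected components are the Dulmage–Mendelsohn (DM) components. We write $K'\succeq K$ if the component $K$ is reachable from $K'$. These objects do not depend on the matching, and they can be computed from it in linear time [11]. A maximum matching is found in $O(|E|\sqrt{|V|})$ time [12].

A matrix is *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. The following facts are classical; see [11, Ch. 2].

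**Proposition 1.** Let $Y$ be a generic matrix with graph $G$. Then $\operatorname{rank}Y=\nu(G)$. If $G$ has a perfect matching, the following also hold.

1. Up to sign, $\det Y$ is the product of the determinants of the DM components, and each factor is an irreducible polynomial in the entries.
2. Deleting an equation node of $K'$ and a variable node of $K$ leaves a graph with a perfect matching if and only if $K'\succeq K$.

## III. Problem Settings

Let $\theta$ be the tuple of all nonzero entries of $F$ and $A$. We assume that $\theta$ is algebraically independent over $\mathbb Q$, which is true of almost all real tuples. We put $P(s):=sF-A$ and assume *solvability*, that is, $\det P(s)\not\equiv0$. Controllability means R-controllability, which is equivalent [13] to

$$\operatorname{rank}\,[P(z)\mid B]=n\qquad\text{for all }z\in\mathbb C.\tag{2}$$

Let $J\subseteq\{1,\dots,n\}$ index the forbidden variables, and let $S$ be its complement. We denote column $j$ of $A$ by $A_j$ and the submatrix of columns in $S$ by $A_S$, and similarly for $F$. MCP0 with forbidden variables is

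$$\begin{cases}\text{minimize}& m\ge1\ \text{ over }B\in\mathbb R^{n\times m}\\ \text{subject to}&\text{I) condition (2) holds,}\\ &\text{II) the rows of }P(s)^{-1}B\text{ in }J\text{ are }O(s^{-2})\text{ as }s\to\infty.\end{cases}\tag{3}$$

Condition II) says that, for $j\in J$, neither $x_j$ nor $\dot x_j$ has direct feedthrough from $u$ or its derivatives. For $F=I_n$ we have $P^{-1}B=B/s+O(s^{-2})$, so II) says that the rows of $B$ in $J$ vanish, as in [5]. Unlike a restriction on equations, II) is unchanged when the equations are linearly recombined.

We call $x_j$ *proper* if row $j$ of $P(s)^{-1}$ is a proper rational vector. Thus a proper variable does not depend on derivatives of a forcing term, whichever equation is forced.

**Assumption 1.** Every forbidden variable is proper.

All variables are proper exactly when the index of (1) is at most one. Other standard examples are the differential variables of a Hessenberg system of index two and the positions of a constrained mechanical system of index three. Assumption 1 can be checked by weighted matchings, since the degree of a minor of $P$ is the largest number of entries of $F$ in a perfect matching of that minor.

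**Remark 1.** Suppose that the nonzero entries of $B$ are instead required to be generic and independent of $\theta$. Then no cancellation occurs in $P^{-1}B$. Condition II) becomes the constraint of [7], with equation $i$ forbidden whenever $\deg(P^{-1})_{ji}\ge-1$ for some $j\in J$. This requirement can destroy feasibility. If $F$ is a full $2\times2$ matrix, $A$ is diagonal and nonsingular, and $J=\{2\}$, then both equations become forbidden, whereas $B=F_1$ is feasible for (3).

## IV. Analysis and Algorithm

We first remove $B$ from the problem. By the Weierstrass form [13], there are nonsingular real matrices $L=\begin{bmatrix}L_1\\L_2\end{bmatrix}$ and $T=[T_1\mid T_2]$ with

$$LFT=\operatorname{diag}(I,N),\qquad LAT=\operatorname{diag}(\hat A,I),$$

where $N$ is nilpotent. The index is at most one exactly when $N$ is zero or absent. We have

$$P(s)^{-1}=T_1(sI-\hat A)^{-1}L_1-T_2\sum_{k\ge0}s^kN^kL_2.\tag{4}$$

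The consistent states of the unforced system form the space $\operatorname{im}T_1$. Define

$$\mathcal X:=\{x\in\operatorname{im}T_1: x_J=0\},\qquad \mathcal X_1:=\{x: Ax\in\operatorname{im}F,\ x_J=0\}.$$

A vector $T_1\xi+T_2\eta$ satisfies $Ax\in\operatorname{im}F$ if and only if $\eta\in\operatorname{im}N$. Hence $\mathcal X\subseteq\mathcal X_1$, with equality when the index is at most one.

A *mode* is a pair $(\lambda,w)$, where $w$ is a nonzero complex row vector with $wP(\lambda)=0$. Equivalently, $w=\hat wL_1$ for a left eigenvector $\hat w$ of $\hat A$. Condition (2) says that $wB\ne0$ for every mode.

**Lemma 1.** If the columns of $X$ lie in $\mathcal X$, then $B=FX$ satisfies II). Problem (3) is feasible if and only if $wF\mathcal X\ne\{0\}$ for every mode. Under Assumption 1, both statements also hold with $\mathcal X_1$ in place of $\mathcal X$.

*Proof.* For $x=T_1\xi$, (4) gives $P^{-1}Fx=T_1(sI-\hat A)^{-1}\xi=x/s+O(s^{-2})$. This proves the first statement. Taking for $X$ a spanning matrix of $\mathcal X$ shows that the stated condition is sufficient.

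Conversely, let $B$ be feasible. The coefficient of $s^{-1}$ in $P^{-1}B$ is $X:=T_1L_1B$, so its columns lie in $\mathcal X$. Since $wFT_1=\hat w$, we have $wFX=wB\ne0$ for every mode.

Under Assumption 1, the rows of $T_2N$ in $J$ vanish, by (4) and the full row rank of $L_2$. Let $x=T_1\xi+T_2\eta\in\mathcal X_1$. Then $(T_2\eta)_J=0$, and so $T_1\xi\in\mathcal X$. Moreover, the rows in $J$ of $P^{-1}FT_2\eta=-T_2\sum_k s^kN^{k+1}\eta$ vanish. Thus $Fx$ satisfies II), and the same argument applies to $\mathcal X_1$. ∎

In words, (3) is infeasible exactly when some complex linear combination $y$ of the forbidden variables obeys $\dot y=\lambda y$ on all unforced solutions without vanishing identically.

We next introduce the graphs. Let $G_A$ be the graph of $A$. The graph $G_{A-sF}$ has nodes $e_i$ and $x_j$, an edge for each nonzero $A_{ij}$, and a further edge, called an *s-arc*, for each nonzero $F_{ij}$. By solvability, it has a perfect matching. For a DM component $K$ of $G_{A-sF}$, we use the following terms.

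- $K$ is *modal* if its perfect matchings do not all have the same number of s-arcs. Equivalently, the determinant of the corresponding block $P_K(s)$ has a nonzero root. A modal component is *maximal* if no other modal component $K'$ satisfies $K'\succeq K$.
- $R_K$ is the set of equations in the components $K'\succeq K$.
- An index $j$ is *two-sided for $K$* if both $x_j$ and $\dot x_j$ occur in the equations $R_K$. That is, both $A_j$ and $F_j$ have a nonzero entry in $R_K$.

Every nonzero root of $\det P$ is a root of $\det P_K$ for some modal $K$. Consider also the matrices

$$Z:=[A_S\mid -F],\qquad \tilde Z:=\begin{bmatrix}A&-F&0\\0&A&-F\end{bmatrix}.$$

Let $\Gamma$ be the graph of $Z$. Its equation nodes are the $e_i$, and its variable nodes are $x_j$ $(j\in S)$ and $\dot x_j$ $(1\le j\le n)$. Let $H$ be the graph of $\tilde Z$, with nodes $e_i,\dot e_i$ and $x_j,\dot x_j,\ddot x_j$. We obtain $H_0$ from $H$ by deleting $x_j$ for $j\in J$, and $H_1$ from $H$ by deleting $\dot x_j$ for $j\in J$.

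We write vectors of $\ker Z$ as pairs $(x,y)$ with $x_J=0$ and $Ax=Fy$. Their first components form $\mathcal X_1$. Although $\tilde Z$ contains every parameter twice, matchings determine its ranks.

**Lemma 2.** The rank of any submatrix of $\tilde Z$ equals the maximum size of a matching in its graph. Consequently, a column of such a submatrix is free if and only if some kernel vector is nonzero at that column.

*Proof.* It suffices to show that a square submatrix with a perfect matching is nonsingular. Apply the Laplace expansion along its rows from the upper block. In a nonzero term, all columns $x_j$ belong to the upper minor and all columns $\ddot x_j$ to the lower minor. The term is therefore determined by the set $Y$ of columns $\dot x_j$ in the lower minor.

The term is homogeneous in the entries of $A_j$. Its degree is $\epsilon_j+1$ if $\dot x_j\in Y$ and $\epsilon_j$ otherwise, where $\epsilon_j\in\{0,1\}$ indicates whether the submatrix contains column $x_j$. Hence different terms share no monomial. Each term is a product of two minors of the generic matrix $[A\mid-F]$, and a perfect matching gives a term in which both are nonzero.

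For the last statement, both properties say that deleting the column preserves the rank. ∎

To treat the nonzero modes, we differentiate with respect to the parameters. Let $\lambda$ be a root of $\det P$, and put $\mathbb E:=\mathbb Q(\theta,\lambda)$. This is a finite extension of a purely transcendental extension of $\mathbb Q$. Therefore, any assignment of values in $\mathbb E$ to the entries of $\theta$ extends to a derivation $\delta$ of $\mathbb E$ [14, Ch. VIII]. We apply derivations to matrices entrywise.

**Lemma 3.** Let $K$ be a modal component, and let $\lambda\ne0$ be a root of $\det P_K$.

1. The left null space of $P(\lambda)$ is spanned by a vector $w$ over $\mathbb E$ whose support is $R_K$. We normalize one entry of $w$ to be $1$.
2. If a derivation $\delta$ satisfies $w(\lambda\,\delta F-\delta A)=0$, then $\delta w=0$.
3. The number $wA_j=\lambda wF_j$ is nonzero if and only if $j$ is two-sided for $K$.

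*Proof.* 1) Let $q$ be the length of $\theta$, and let $\theta'$ be the tuple of nonzero entries of $(A,\lambda F)$. Since $\mathbb Q(\theta',\lambda)$ contains $\theta$, the transcendence degree of $\theta'$ is at least $q-1$. The rational polynomials vanishing at $\theta'$ thus form a prime ideal of height at most one. This ideal contains $f_K:=\det P_K(1)$, regarded as a polynomial in the parameters. By Proposition 1, $f_K$ is irreducible, so it generates the ideal.

Fix a variable $x_j$ of $K$, and consider the minor of $P(1)$ obtained by deleting $e_i$ and $x_j$. By Proposition 1, it is a nonzero polynomial exactly when $e_i\in R_K$. It involves no parameter of column $j$, whereas $f_K$ does. So, if it is nonzero, it is not a multiple of $f_K$ and does not vanish at $\theta'$.

It follows that $P(\lambda)$ has corank one and that its adjugate is $rw$, where $r$ and $w$ are right and left null vectors. Moreover, the support of $w$ is $R_K$, and $r_j\ne0$ for all variables $x_j$ of $K$.

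2) Applying any derivation to $wP(\lambda)=0$ gives

$$(\delta w)P(\lambda)+(\delta\lambda)\,wF+w(\lambda\,\delta F-\delta A)=0.\tag{5}$$

Multiplication by $r$ yields $(\delta\lambda)\,wFr=-w(\lambda\,\delta F-\delta A)r$. If $\delta$ is nonzero on exactly one parameter, taken from the block $K$, then the right side is nonzero by 1). Hence $wFr\ne0$.

For $\delta$ as in the statement, we conclude that $\delta\lambda=0$. By (5), $\delta w$ is then a multiple of $w$, and it vanishes by the normalization.

3) If $j$ is not two-sided, then one of $wA_j$ and $wF_j$ vanishes by 1), and hence both do. Otherwise, choose $e_i,e_{i'}\in R_K$ with $A_{ij}\ne0$ and $F_{i'j}\ne0$. Put $\delta A_{ij}=\lambda/w_i$ and $\delta F_{i'j}=1/w_{i'}$, and let $\delta$ vanish on the other parameters. By 2), $\delta w=0$. Thus $\delta(wF_j)=1$, which implies $wF_j\ne0$. ∎

### A. Existence of a solution to Problem (3)

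For a modal component $K$, let $\Gamma_K$ be the undirected subgraph of $\Gamma$ induced on $R_K$ and the free nodes of $\Gamma$. A *crossing path for $K$* is a path in $\Gamma_K$ from a node $x_j$ to a node $\dot x_k$, where both $j$ and $k$ are two-sided for $K$. The case $j=k$ is allowed.

**Theorem 1.** Under Assumption 1, Problem (3) is feasible if and only if the following two conditions hold.

- a) $\nu(H_1)=n+\nu(\Gamma)$.
- b) Every maximal modal component of $G_{A-sF}$ has a crossing path.

Both conditions are necessary even without Assumption 1.

*Proof.* By Lemma 1 and the inclusion $\mathcal X\subseteq\mathcal X_1$, it suffices to show that a) and b) together are equivalent to

$$wF\mathcal X_1\ne\{0\}\quad\text{for every mode }(\lambda,w).\tag{6}$$

*The zero modes.* For the modes with $\lambda=0$, (6) says that $\operatorname{im}A+F\mathcal X_1=\mathbb R^n$. The matrix of $H_1$ satisfies

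$$\operatorname{rank}\begin{bmatrix}A&-F_S&0\\0&A_S&-F\end{bmatrix}=\operatorname{rank}Z+\dim(\operatorname{im}A+F\mathcal X_1).$$

By Lemma 2, this part of (6) is equivalent to a).

*The nonzero modes.* Let $K$, $\lambda$ and $w$ be as in Lemma 3. We claim that

$$wF\mathcal X_1=\{0\}\iff K\text{ has no crossing path.}\tag{7}$$

Since $wA=\lambda wF$, the left side says that $wAx=0$ for all $(x,y)\in\ker Z$.

Suppose first that there is no crossing path. Let $W\subseteq R_K$ consist of the equations that are connected in $\Gamma_K$ to a node $x_j$ with $j$ two-sided. Let $v$ agree with $w$ on $W$ and vanish elsewhere. For a free node $c$, the neighbors of $c$ in $R_K$ lie either all inside $W$ or all outside $W$. Hence the column $Z_c$ satisfies $vZ_c\in\{wZ_c,0\}$. There are three cases.

- If the index of $c$ is not two-sided, then $vZ_c=wZ_c=0$ by Lemma 3.
- If $c=x_j$ with $j$ two-sided, its neighbors in $R_K$ lie in $W$, so $vA_j=wA_j$.
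- If $c=\dot x_k$ with $k$ two-sided, it has no neighbor in $W$, so $vF_k=0$.

Every $(x,y)\in\ker Z$ is supported on free nodes. Therefore $wAx=vAx=vFy=0$.

Conversely, suppose that $wAx=0$ on $\ker Z$. Then $(wA_S,0)$ lies in the row space of $Z$. So there is a row vector $v$ over $\mathbb E$ with

$$vA_S=wA_S,\qquad vF=0.\tag{8}$$

Let $c$ be a free node, and let $d\in\mathbb E^n$ be supported on the neighbors of $c$ and satisfy $wd=0$. Define a derivation by $\delta A_j=d$ if $c=x_j$, and by $\delta F_j=d$ if $c=\dot x_j$. All other columns of $\delta A$ and $\delta F$ are zero. Lemma 3 gives $\delta w=0$, and so differentiating (8) gives

$$(\delta v)A_S+v\,\delta A_S=0,\qquad(\delta v)F+v\,\delta F=0.$$

Choose $(x,y)\in\ker Z$ over $\mathbb E$ that is nonzero at $c$. Multiply the two identities by $x_S$ and $y$, respectively, and subtract. Since $Ax=Fy$, we get $v(\delta A)x=v(\delta F)y$, which means that $vd=0$.

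Thus $wd=0$ implies $vd=0$ for vectors $d$ supported on the neighbors of $c$. Hence there is a scalar $\rho_c$ such that $v_i=\rho_cw_i$ for every neighbor $e_i$ of $c$. As $w$ is nonzero throughout $R_K$, two free nodes with a common neighbor in $R_K$ have the same scalar.

If $c=x_j$ and $j$ is two-sided, then (8) gives $wA_j=\rho_cwA_j$, so $\rho_c=1$ by Lemma 3. If $c=\dot x_k$ and $k$ is two-sided, then (8) gives $0=\rho_cwF_k$, so $\rho_c=0$. No path in $\Gamma_K$ can join two such nodes. This proves (7).

Finally, $K'\succeq K$ implies $R_{K'}\subseteq R_K$. A crossing path for $K'$ is then a crossing path for $K$, so only the maximal modal components need to be checked. ∎

For diagonal nonsingular $F$, condition a) says that a matching of $G_A$ covers the equations indexed by $J$. Condition b) says that every cycle of the state digraph is reachable from a permitted variable. Together they are equivalent to the feasibility criterion of [5, Prop. 3.3].

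For instance, consider the system of index one

$$f_1\dot x_1=a_1x_3,\qquad f_2\dot x_2=a_2x_3,\qquad 0=a_3x_1+a_4x_2+a_5x_3.\tag{9}$$

Its graph is a single modal component, and the two-sided indices are $1$ and $2$. In both of the following cases, $\nu(\Gamma)=3$ and $\nu(H_1)=6$, so a) holds.

1. Let $J=\{1\}$. All variable nodes of $\Gamma$ are free, and $x_2,e_3,x_3,e_1,\dot x_1$ is a crossing path. The problem is feasible.
2. Let $J=\{3\}$. The free nodes are $x_1$, $x_2$ and $\dot x_3$, so there is no crossing path. The problem is infeasible, although the graph is strongly connected and both differential variables are permitted. Indeed, $\dot x_3=\lambda x_3$ with $\lambda=-(a_1a_3/f_1+a_2a_4/f_2)/a_5$.

Assumption 1 cannot be omitted, even for index two. Take

$$f_1\dot x_1=a_1x_1,\qquad 0=a_2x_1+a_3x_2,\qquad f_2\dot x_2=a_4x_3,$$

with $J=\{3\}$. Condition a) holds because $A$ is nonsingular, and $x_1,e_1,\dot x_1$ is a crossing path. However, $x_3$ is a nonzero multiple of $x_1$ on the consistent states. Thus $\mathcal X=\{0\}$, and the problem is infeasible.

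### B. Optimal value of Problem (3)

The next theorem does not need Assumption 1. Its proof is the usual geometric multiplicity argument (see, e.g., [15]), applied within the subspace given by Lemma 1.

**Theorem 2.** If Problem (3) is feasible, then its optimal value is

$$n_D=\max\{n-\nu(G_A),\,1\}.\tag{10}$$

If the columns of $X$ span $\mathcal X$, then $B=FX\Theta$ is optimal for almost every real matrix $\Theta$ with $n_D$ columns. Under Assumption 1, $\mathcal X$ may be replaced by $\mathcal X_1$.

*Proof.* Condition (2) at $z=0$ gives $m\ge n-\nu(G_A)$, so $n_D$ is a lower bound.

For each root $\lambda$ of $\det P$, let the rows of $W_\lambda$ be a basis of the left null space of $P(\lambda)$. There are $n-\nu(G_A)$ rows if $\lambda=0$. By Lemma 3, there is one row if $\lambda\ne0$. By Lemma 1, $W_\lambda FX$ has full row rank. Hence so does $W_\lambda FX\Theta$, for all real $\Theta$ outside a proper algebraic subset. There are finitely many roots, so almost every $\Theta$ satisfies I). Condition II) follows from Lemma 1. ∎

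The value (10) is that of the unconstrained problem [3]. Thus forbidding variables either makes control impossible or costs no additional input. Under Assumption 1, constructing $B$ requires only the kernel of $Z$. For (9) with $J=\{1\}$, the space $\mathcal X_1$ is spanned by $(0,a_5,-a_4)^\top$, and we obtain $B=(0,1,0)^\top$ up to scaling.

### C. Algorithm for Problem (3)

Condition b) can be checked by one graph search per component. For index at most one, a single search handles all components. Define

$$Q:=\{e_i : A_{ik}\ne0\text{ for some }k\text{ such that }\dot x_k\text{ is free in }H_0\}.$$

**Lemma 4.** If the index is at most one, a modal component $K$ has a crossing path if and only if $R_K\cap Q\ne\emptyset$.

*Proof.* The kernel of the matrix of $H_0$ consists of the triples $(x,y,z)$ with $x_J=0$, $Ax=Fy$ and $Ay=Fz$. Every $x\in\mathcal X_1=\mathcal X$ extends to such a triple. By Lemma 2, $\dot x_k$ is free in $H_0$ exactly when $y_k\ne0$ for some triple.

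If $R_K\cap Q=\emptyset$, then $0=wAy=\lambda^2wFx$ for every triple, with $\lambda$ and $w$ as in Lemma 3. By (7), there is no crossing path.

Conversely, suppose that there is no crossing path, and define $W$ as in the proof of Theorem 1. Let $C$ be the set of variables in the components $K'\succeq K$. Let $A'$ and $F'$ be the square submatrices on $R_K\times C$. The equations $R_K$ involve only the variables $C$. Hence $(sF'-A')^{-1}$ is a block of $P^{-1}$ and is proper. The Weierstrass form then gives

$$F'\xi=0\ \text{ and }\ A'\xi\in\operatorname{im}F'\quad\Longrightarrow\quad\xi=0.\tag{11}$$

Take any triple. Then $(x,y)\in\ker Z$, so it is supported on the free nodes of $\Gamma$. Let $\bar x$ be the part of $x_C$ on the nodes with a neighbor in $R_K\setminus W$. Let $\bar y$ be the part of $y_C$ on the nodes with no neighbor in $W$. No free node has neighbors in both $W$ and $R_K\setminus W$, and so $A'\bar x=F'\bar y$.

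An index $j$ in the support of $\bar x$ has $A'_j\ne0$ and is not two-sided. Thus $F'\bar x=0$. By (11), $\bar x=0$, and hence $F'\bar y=0$.

An index $k$ in the support of $y_C-\bar y$ has $F'_k\ne0$. It is not two-sided, because there is no crossing path, so $A'_k=0$. Therefore $A'\bar y=A'y_C=F'z_C$, and (11) gives $\bar y=0$.

We have shown that $A_k$ vanishes on $R_K$ whenever $y_k\ne0$. Thus $R_K\cap Q=\emptyset$. ∎

**Algorithm 1** (Problem (3) under Assumption 1).

1. Compute the DM decomposition of $G_{A-sF}$ and its maximal modal components.
2. Compute maximum matchings of $\Gamma$ and $H_1$. If a) fails, report infeasibility.
3. Search $\Gamma_K$ for a crossing path for each maximal modal component $K$. If the index is at most one, compute $Q$ instead and test whether each such $K$ is reachable from $Q$. If a test fails, report infeasibility.
4. Output $n_D$ from (10).

**Theorem 3.** Under Assumption 1, Algorithm 1 decides the feasibility of Problem (3) and, if it is feasible, returns its optimal value. The running time is $O(|E|\sqrt n+p|E|)$, where $p\le n$ is the number of maximal modal components. If the index is at most one, the running time is $O(|E|\sqrt n)$.

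*Proof.* Correctness follows from Theorems 1 and 2 and Lemma 4. All the graphs have $O(n)$ nodes and $O(|E|)$ edges, and $|E|\ge n$ by solvability. A bounded number of maximum matchings is computed, each in $O(|E|\sqrt n)$ time. The index is at most one exactly when $\deg\det P=\operatorname{rank}F$; we regard this information as part of the input. Step 3 takes $O(|E|)$ further time per component, or $O(|E|)$ in total when Lemma 4 is used.

It remains to recognize the modal components. A component with one edge is not modal. In any other component, fix a perfect matching. Direct its edges from equations to variables, and direct the other edges in the opposite way. The resulting digraph is strongly connected, and its cycles are the alternating cycles.

Give weight $-1$ to matched s-arcs, weight $+1$ to unmatched s-arcs, and weight $0$ to all other edges. The component is modal exactly when some cycle has nonzero weight. Equivalently, the weights are not differences of node potentials, which one graph search decides. A pass through the acyclic graph of components then finds the maximal modal ones. ∎

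### D. Complexity without Assumption 1

*Symbolic determinant identity testing* (SDIT) asks whether

$$M(z)=M_0+z_1M_1+\dots+z_kM_k$$

is singular over $\mathbb Q(z)$, for given square integer matrices $M_0,\dots,M_k$ [16]. It can be solved in randomized polynomial time [17]. A deterministic polynomial-time algorithm would imply circuit lower bounds [18].

**Theorem 4.** For solvable generic systems and arbitrary $J$, deciding the feasibility of Problem (3) from the nonzero patterns and $J$ is equivalent to SDIT under deterministic polynomial-time Turing reductions.

*Proof.* We first reduce feasibility to SDIT. Consider a chain $x^0,\dots,x^{2n}$ with $Fx^{l+1}=Ax^l$. In Weierstrass coordinates, $\xi^{l+1}=\hat A\xi^l$ and $\eta^l=N\eta^{l+1}$. Hence $x^l=T_1\hat A^l\xi^0$ for $l\le n$.

Take $n$ such chains, numbered $l=0,\dots,n-1$, each with $x^0_J=0$. Add the vectors $x^l$ of the $l$-th chains. By Lemma 1 and the Popov–Belevitch–Hautus test, (3) is feasible exactly when these sums fill $\operatorname{im}T_1$.

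Both spaces are projections of kernels of polynomial-size matrices with entries $0$, $\pm1$ and $\pm\theta_i$. Their dimensions are therefore obtained from the ranks of such matrices. To test whether a square symbolic matrix has corank at most $r$, border it by $r$ rows and $r$ columns of new indeterminates and apply SDIT. This completes the first reduction.

For the converse, let $M(z)$ have order $d$. We proceed in three steps.

*Step 1: gates.* Introduce new indeterminates $z_{k+1},\dots,z_{k+d}$. The matrix $M(z)$ is singular exactly when

$$M(z)v=0,\qquad \zeta=\sum_{i=1}^d z_{k+i}v_i$$

has a solution with $\zeta\ne0$. Introduce unknowns for the intermediate results, and form integer multiples by repeated doubling. This gives the equation $\zeta_0=0$ and polynomially many equations of the forms $\zeta_a=\zeta_b+\zeta_c$ and $\zeta_a=z_l\zeta_b$.

For $0\le l\le k+d$, a *gate of type $l$* is an equation

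$$\zeta_a=\alpha_l\zeta_b+\beta_l\zeta_c,$$

where all $\alpha_l$ and $\beta_l$ are algebraically independent. For $l\ge1$, we identify $\alpha_l$ with $z_l$. A multiplication is a gate with $c=0$. A sum is expressed by three gates of type $0$, with two new unknowns:

$$\zeta_b=\alpha_0\zeta'+\beta_0\zeta_0,\qquad \zeta_c=\alpha_0\zeta_0+\beta_0\zeta'',\qquad \zeta_a=\alpha_0\zeta'+\beta_0\zeta''.$$

After adding unused unknowns, we may assume that the unknowns are $\zeta_0,\dots,\zeta_{\ell-1}$, that $\zeta_{\ell-1}=\zeta$, and that there are at most $\ell/3$ gates.

*Step 2: the descriptor system.* Put $\kappa:=2\ell^2-1$. A *template* is a set $\tau\subseteq\{0,\dots,\kappa\}$. We use the three wire templates $\{0,1\}$, $\{0,\ell\}$ and $\{0,\ell^2\}$, and a separate copy of $\{0,1,2\}$ for each gate type. Consider the equations

$$\dot p_t=p_{t+1}\ \ (0\le t<\kappa),\qquad \dot p_\kappa=0,$$

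$$y_{\tau,0}=\sum_{i\in\tau}h_{\tau,i}\,p_i,\qquad \dot y_{\tau,t}=y_{\tau,t+1}\ \ (0\le t<\kappa).$$

If every term is given its own generic coefficient, rescaling the equations and variables restores this form, with algebraically independent $h_{\tau,i}$. The pencil is triangular after permutation, and it is solvable.

Its consistent states are parametrized by $p$, and on them

$$y_{\tau,t}=\sum_{i\in\tau}h_{\tau,i}\,p_{t+i},$$

where $p_t:=0$ for $t>\kappa$. In these coordinates, $\hat A$ is a single nilpotent Jordan block, whose left eigenvector is the functional $p_\kappa$. By Lemma 1, (3) is feasible exactly when some consistent state has $p_\kappa\ne0$ and vanishes on the forbidden variables. Forbidding $y_{\tau,t}$ imposes the template $\tau$ at position $t$.

*Step 3: the forbidden variables.* Identify the position $t=a+\ell b+\ell^2c$ with the point $(a,b,c)$ of the box $\{0,\dots,\ell-1\}^2\times\{0,1\}$. The three wire templates express the relations

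$$p_{t+1}=\gamma_1p_t,\qquad p_{t+\ell}=\gamma_2p_t,\qquad p_{t+\ell^2}=\gamma_3p_t,$$

with generic $\gamma_1,\gamma_2,\gamma_3$. Substitute $p_t=\gamma_1^a\gamma_2^b\gamma_3^c\,\tilde p_{(a,b,c)}$. We can now equate the values of $\tilde p$ at the two ends of any grid edge in the box. The template of type $l$, imposed at $(a,0,0)$ with $a+2<\ell$, becomes

$$\tilde p_{(a,0,0)}=\alpha_l\,\tilde p_{(a+1,0,0)}+\beta_l\,\tilde p_{(a+2,0,0)},$$

where $\alpha_l=-\gamma_1h_{\tau,1}/h_{\tau,0}$ and $\beta_l=-\gamma_1^2h_{\tau,2}/h_{\tau,0}$. These coefficients are algebraically independent, as required.

Equate all values along each line $(\ast,b,1)$, and let the common value represent $\zeta_b$. Also equate all values along each line $(a,\ast,0)$. Impose the $g$-th gate, for $g=0,1,\dots$, at $(3g,0,0)$. Its three terminals are the lines with $a=3g,\,3g+1,\,3g+2$. If terminal $a$ is to carry $\zeta_b$, equate the values at $(a,b,0)$ and $(a,b,1)$. Finally, forbid the variable $p_t$ at $(0,0,1)$, which imposes $\zeta_0=0$.

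The resulting constraints are exactly the system of Step 1, and $p_\kappa$ is a nonzero multiple of $\zeta_{\ell-1}$. Hence (3) is feasible if and only if $M(z)$ is singular. The construction has polynomial size. ∎

## V. Conclusion

We formulated MCP0 with forbidden variables for solvable descriptor systems with generic coefficients, allowing the input matrix to depend on those coefficients. When the problem is feasible, the restriction costs no additional input. If the forbidden variables are proper, feasibility is decided by a matching condition for the zero modes and by crossing paths for the nonzero modes. For arbitrary forbidden variables, it is polynomial-time equivalent to SDIT.

The systems in Theorem 4 have unbounded index. We have not determined the complexity for improper forbidden variables in systems of a fixed index of two or more. We have also not treated forbidden equations and forbidden variables together, or the minimization of the number of directly actuated variables.
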